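# The Memory Cost of Proportional Sharing in Demand Response

Claude

*Autonomous unpublished manuscript*

Abstract—**Under inverse linear fatigue, an aggregator that signals one of $N$ consumers per round should select them in proportion to their unknown mean load reductions. The index algorithm of Kalathil and Rajagopal does this with share regret $O(\sqrt{T\log T})$ and stores order $N\log T$ bits. We determine how far the memory can be reduced. We consider time-invariant randomized controllers designed for a known horizon $T$ and means in a known interval $[m,1]$, $0<m\le 1/2$, and we measure the largest expected share regret over the first $T$ rounds. For fixed $N$ and $m$, regret $O(\sqrt T)$ takes $\Theta(N\log\log T)$ states, that is, $\log_2N+\log_2\log\log T+O(1)$ bits in total. A controller of fixed size that reads some consumer's response in only $k$ states has worst-case regret $\Omega(T^{1/(2-2^{-k})})$. This exponent is attained for two consumers when one is known to have mean 1.**

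## I. Introduction

Consumers tire of repeated curtailment signals. Kalathil and Rajagopal [1] model this by discounting the $n$th load reduction of a consumer by a factor $f(n)$. For $f(n)=1/n$ their benchmark is *proportional sharing*, in which consumer $i$ receives a fraction of the signals proportional to her mean reduction $\mu_i$. For a fixed population, they give an index algorithm with share regret $O(\sqrt{T\log T})$ and cost regret $O(\sqrt{\log T/T})$.

The stated aims of [1] include scale and ease of implementation. Its algorithm keeps a counter and a sample mean for every consumer. This may look unavoidable, because a schedule with share regret $O(\sqrt T)$ reveals the ratios of the means to accuracy $T^{-1/2}$. We show that almost all of this memory can be removed, and we find the order of what must remain.

Our controllers are time-invariant randomized automata, designed with knowledge of $T$ and of a lower bound $m\le1/2$ on the means. They select one consumer per round. Their *running share regret* is the largest expected share regret at any time up to $T$. For fixed $N$ and $m$ we prove the following.

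- $O(N\log\log T)$ states give running share regret $O(\sqrt T)$ and cost regret $O(\log T/T)$ (Theorem 1). With a number of extra states that does not depend on $T$, the limiting covariance of the allocation comes arbitrarily close to the Cramér–Rao bound for Bernoulli responses (Theorem 2).
- A controller of fixed size that reads some consumer's response in only $k$ states has worst-case running share regret $\Omega(T^{1/(2-2^{-k})})$ (Theorem 3). The exponents $2/3,4/7,8/15,\dots$ are attained for two consumers when one is known to have mean 1 (Proposition 3).
- $\Omega(N\log\log T)$ states are necessary, even for running share regret $\sqrt T\,\mathrm{polylog}\,T$. Theorem 4 gives the tradeoff up to absolute constants over a range of regrets extending to $T^{3/4}$.

The obstacle is particular to share regret. A consumer can be observed only by being selected, so each observation disturbs the allocation being controlled. Correcting the disturbance takes further observations, which must be corrected in turn. We show that order $\log\log T$ levels of correction are both sufficient and necessary.

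*Related work:* Bandits with a known trend were also studied by Bouneffouf and Féraud [2]. Berthet and Perchet [3] obtain rates $\mathrm{polylog}(T)/T$ for strongly convex losses of the selection proportions, and discuss the weighted logarithmic objective that arises here. In clinical trials, Hu, Rosenberger and Zhang [4] proved a Cramér–Rao bound for the allocation variance, and Hu, Zhang and He [5] gave designs that attain it. So the $\sqrt T$ rate is known when memory is unrestricted. These methods store estimates for every arm. Zelen's play-the-winner rule [6] needs only two states for two arms, but its shares are proportional to $1/(1-\mu_i)$.

Our memory model is that of Cover and Hellman [7], who sought the better of two arms; see [8] for a survey. For ordinary bandit regret, Liau et al. [9] use a constant number of words, or order $\log(NT)$ bits, and Huang et al. [10] study memory together with batching. The exponents in Theorem 3 also occur in batched bandits [11], where the constraint is different. We know of no earlier bound on the memory needed for a given share regret.

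Several of our tools have antecedents. The Bernoulli race of Dughmi et al. [12] outputs an index with probability proportional to its mean, but its trial flips do not count toward the output. Removing a bias by rare, heavily weighted corrections is the idea of randomized debiasing [13]. Leighton and Rivest [14] used tree formulas for Markov chains to prove lower bounds for finite-memory estimation. Our use of the fact that a small chain cannot time a long interval precisely is in the spirit of Aldous and Shepp [15].

## II. Preliminaries and Problem Formulation

We use the model of [1] with $f(n)=1/n$ and one selection per round. There are $N\ge2$ consumers. If consumer $i$ is selected at time $t$, the aggregator observes a reduction $d_{i,t}\in[0,1]$ with mean $\mu_i\in[m,1]$, where $0<m\le1/2$ is known. Reductions are independent.

Let $\mu_{sum}=\sum_i\mu_i$ and $q=\mu/\mu_{sum}$. Let $n(t)$ be the vector of selection counts after $t$ rounds. The share regret and cost regret of [1] are

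$$R_S(t)=\mathbb E\|n(t)-tq\|_1,\qquad R_C(t)=\mathbb E\sum_i\mu_i\log\frac{tq_i}{n_i(t)}. \tag{1}$$

The last sum equals $\mu_{sum}\mathrm{KL}(q\,\|\,n(t)/t)$, so it is nonnegative. For $T\ge2$, the running share regret is

$$\bar R_S(T)=\max_{t\le T}R_S(t).$$

A *controller* with $M$ states consists of an initial distribution, a consumer attached to each state, and a transition rule. In each round it selects the consumer attached to its current state. It then draws its next state from a distribution that depends only on the current state and the observed reduction $d$. A state is *listening* if this distribution depends on $d$.

The transition rule may be designed using $N$, $m$ and $T$, but it does not change with time. As in [7], [14], the rule is read-only and random draws are free. We count the information carried from one round to the next, including any clock.

Let $e_i$ be the $i$th unit vector and define $\Pi v=v-(\sum_iv_i)q$. Then

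$$\Pi\mu=0,\qquad \Pi n(t)=n(t)-tq,\qquad \|\Pi v\|_2\le\sqrt2\,\|v\|_1 .$$

## III. Scheduling with Unlimited Memory

We first construct an exactly unbiased scheme with countably many states. Section IV uses only its first few levels.

### A. The Repayment Ladder

Suppose we probe a random consumer and then, with probability $d$, select her for a burst of mean length $b$. Her expected count is proportional to $1+b\mu_i$. The unwanted term 1 comes from the probe.

We treat each surplus selection as a debt. A surplus selection of $i$ is balanced by $\mu_l/\mu_i$ selections of every other consumer $l$. Arranging this takes more probes, which create new debts. The following algorithm repays successive debts less and less often, in larger and larger amounts.

Fix $W\ge20/m$, and for $j\ge1$ put

$$w_j=W^{1+(3/2)^{j-1}},\qquad b_j=(N-1)w_j^2 .$$

Then $w_1=W^2$, $w_{j+1}\ge2w_j$ and $Ww_{j+1}^2=w_j^3$.

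**Algorithm 1** Repayment Ladder

For each level $j\ge1$ and consumer $i$ there are three states, all of which select $i$. The moves listed for a state are mutually exclusive.

1. From $\mathrm{Debt}(j,i)$:
   - exit with probability $d/2$;
   - with probability $1/w_j$, go to $\mathrm{Probe}(j,l)$ for a uniformly chosen $l\ne i$;
   - with probability $2/(w_{j+1}-w_j)$, go to $\mathrm{Debt}(j+1,i)$;
   - otherwise stay.
2. From $\mathrm{Probe}(j,i)$: go to $\mathrm{Burst}(j,i)$ with probability $d/2$, go to $\mathrm{Debt}(j+1,i)$ with probability $1/w_{j+1}$, and otherwise exit.
3. From $\mathrm{Burst}(j,i)$: exit with probability $1/b_j$, and otherwise stay.

The transition probabilities are affine in $d$. Hence the states form a Markov chain whose law depends only on $\mu$.

**Proposition 1.** *Run Algorithm 1 from $\mathrm{Debt}(1,i)$ until it exits. Let $\xi$ be the count vector of the run, $\tau$ its length, and $\rho_j$ the probability that it reaches level $j$. Then*

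$$\rho_j\le2^{1-j}(w_1/w_j)^3,\qquad \mathbb E\tau^2\le6N^2W^7,\qquad \mathbb E\,\Pi\xi=-w_1\Pi e_i. \tag{2}$$

*Proof.* Each level is entered at most once, through a Debt state. That state is left with probability at least $m/2$ per round. Given that level $j$ is reached, level $j+1$ is therefore reached with probability at most

$$\frac2m\cdot\frac{2}{w_{j+1}-w_j}+\frac1{w_{j+1}}\le\frac{10}{mw_{j+1}}\le\frac{W}{2w_{j+1}}=\frac12\Big(\frac{w_j}{w_{j+1}}\Big)^3 .$$

This proves the first bound.

Let $\tau_j$ be the time spent at level $j$, and condition on reaching that level. The time in the Debt state has second moment at most $8/m^2$. A burst occurs with probability at most $1/(mw_j)$, and its length has second moment at most $2b_j^2$. Thus

$$\mathbb E\tau_j^2\le3\rho_j\Big(\frac8{m^2}+1+\frac{2N^2w_j^3}{m}\Big)\le\tfrac12\rho_jN^2Ww_j^3\le2^{-j}N^2W^7 .$$

Minkowski's inequality gives the second bound, since $(\sum_{j\ge1}2^{-j/2})^2<6$.

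For the identity, define a vector potential $\Phi$ that is zero after exit and satisfies

$$\Phi(\mathrm{Debt}(j,i))=-w_je_i,\quad \Phi(\mathrm{Probe}(j,i))=\tfrac12b_j\mu_ie_i,\quad \Phi(\mathrm{Burst}(j,i))=b_je_i .$$

Consider the expected one-round change in the count vector plus $\Phi$. At $\mathrm{Burst}(j,i)$ it is $e_i-e_i=0$. At $\mathrm{Probe}(j,i)$ it is

$$e_i+\tfrac12\mu_ib_je_i-e_i-\tfrac12b_j\mu_ie_i=0 .$$

At $\mathrm{Debt}(j,i)$, the selection and the three moves contribute, in order,

$$e_i+\tfrac12\mu_iw_je_i+\Big(e_i+\tfrac12w_j\sum_{l\ne i}\mu_le_l\Big)-2e_i=\tfrac12w_j\mu .$$

Since $\Pi\mu=0$, applying $\Pi$ to the count vector plus $\Phi$ gives a martingale. It is dominated by an integrable variable, because $\mathbb E\tau<\infty$ and $\sum_j\rho_jb_j<\infty$. It starts at $-w_1\Pi e_i$ and ends at $\Pi\xi$. Optional stopping completes the proof. □

Thus one surplus selection of $i$ is cancelled, in expectation, by running the ladder with probability $1/w_1$.

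### B. Cycles and Truncation

Put

$$\ell=\Big\lceil\log_{3/2}\Big(1+\frac{\log T}{\log W}\Big)\Big\rceil. \tag{3}$$

The *truncated ladder* replaces every move to level $\ell+1$ by an exit. It has $3N\ell$ states.

**Proposition 2.** *Suppose a schedule consists of i.i.d. cycles, each running the untruncated ladder at most once, from level 1. Let a cycle have count vector $\chi$ and length $\sigma\ge1$, with $\mathbb E\,\Pi\chi=0$ and $\mathbb E\sigma^2<\infty$. Then:*

*(i) $\mathbb E\|\Pi n(t)\|_2^2\le8t\,\mathbb E\sigma^2$ for every $t$.*

*(ii) $\Pi n(t)/\sqrt t$ converges in law to a centered Gaussian with covariance $\mathrm{Cov}(\Pi\chi)/\mathbb E\sigma$.*

*(iii) Truncation changes the first $T$ selections with probability at most $T^{-2}$.*

*Proof.* Let $\nu\le t$ be the index of the cycle containing round $t$. It is a stopping time for the sequence of cycles. Wald's identities give

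$$\mathbb E\Big\|\sum_{c\le\nu}\Pi\chi_c\Big\|_2^2\le2t\,\mathbb E\sigma^2,\qquad \mathbb E\sigma_\nu^2\le\mathbb E\sum_{c\le\nu}\sigma_c^2\le t\,\mathbb E\sigma^2 .$$

The vector $\Pi n(t)$ differs from $\sum_{c\le\nu}\Pi\chi_c$ by at most $\sqrt2\sigma_\nu$ in norm. This proves (i).

Almost surely $\nu/t\to1/\mathbb E\sigma$ and $\max_{c\le t}\sigma_c/\sqrt t\to0$. So (ii) follows from the central limit theorem and Anscombe's theorem on randomly indexed sums.

By (2) and (3), $\rho_{\ell+1}\le W^{-3((3/2)^\ell-1)}\le T^{-3}$. A union bound over the first $T$ cycles proves (iii). □

## IV. Finite Memory Algorithms

### A. A Finite Time Guarantee

**Algorithm 2** Proportional Sharing by Repayment

1. Select each consumer once.
2. Select consumer 1. Then, with probability $1/w_1$, run the truncated ladder from $\mathrm{Debt}(1,1)$.
3. Return to step 2.

**Theorem 1.** *Algorithm 2 has $3N\ell+N+1$ states. On every instance with means in $[m,1]$,*

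$$R_S(t)\le15N^{3/2}W^{5/2}\sqrt t\quad(1\le t\le T),$$

$$R_C(t)\le42N^4W^6\,\frac{\log t}{t}\quad(N\le t\le T).$$

*Proof.* Treat step 2, with the untruncated ladder, as a cycle. Proposition 1 gives $\mathbb E\,\Pi\chi=\Pi e_1-\Pi e_1=0$ and

$$\mathbb E\sigma^2\le2+12N^2W^7/w_1\le13N^2W^5 .$$

Step 1 contributes at most $\sqrt2N$ to $\|\Pi n(t)\|_2$. By Proposition 2(i) and (iii), for $t\le T$,

$$\mathbb E\|n(t)-tq\|_2^2\le4N^2+208N^2W^5t+2\le209N^2W^5t. \tag{4}$$

Cauchy–Schwarz gives the bound on $R_S$.

For $t\ge N$ put $y_i=n_i(t)/(tq_i)\ge1/t$. Considering $y\ge1/2$ and $y<1/2$ separately shows that $y-1-\log y\le4(\log t)(y-1)^2$ for $y\ge1/t$. Hence

$$R_C(t)=\mathbb E\sum_i\mu_i(y_i-1-\log y_i)\le\frac{4N^2\log t}{mt^2}\,\mathbb E\|n(t)-tq\|_2^2 .$$

Now use (4) and $1/m\le W/20$. □

With $W=20/m$, both bounds have better dependence on $T$ than those of [1]. Their dependence on $N$ and $m$ is worse. For the share regret, the next construction removes this loss as $T\to\infty$.

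### B. Approaching the Cramér–Rao Bound

For Bernoulli responses with means below 1, the bound of [4] on the limiting allocation covariance is

$$\frac{\partial q}{\partial\mu}\,\mathrm{diag}\Big(\frac{\mu_i(1-\mu_i)}{q_i}\Big)\Big(\frac{\partial q}{\partial\mu}\Big)^{\!\top}.$$

Since $\partial q/\partial\mu=\Pi/\mu_{sum}$, this matrix is

$$\Sigma^*=\Pi\,\mathrm{diag}(1-\mu_i)\,\Pi^\top/\mu_{sum}.$$

**Theorem 2.** *Fix $N$, $m$ and $\varepsilon>0$. There are controllers, one for each $T$, with at most $3N\log_{3/2}\log T+O_{N,m,\varepsilon}(1)$ states and the following property. On every instance with means in $[m,1]$, the vector $(n(T)-Tq)/\sqrt T$ converges in law to a centered Gaussian whose covariance $\Sigma$ satisfies $\|\Sigma-\Sigma^*\|\le\varepsilon$. Moreover,*

$$\lim_{T\to\infty}\frac{R_S(T)}{\sqrt T}\le\frac{2N}{\sqrt{\pi\mu_{sum}}}+\varepsilon .$$

*Proof.* Take a large integer $L$, independent of $T$, and put $r=\lfloor mL/2\rfloor$ and $W=NL$. Record each selection as a success with probability $d$.

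A cycle visits the consumers in order, and the visit to $i$ has $L$ stages. Stage 1 has $r$ selections. If $z_g$ is the success fraction in stage $g$, round $Lz_g$ without bias to a neighboring integer $a_g$. Stage $g+1$ then has $\max(r,a_g)$ selections.

Let $A_i=\sum_{g=1}^La_g$. If the $L$ stages used fewer than $A_i$ selections, select $i$ again until the total is $A_i$. The visit thus has $A_i+\delta_i$ selections, with a surplus $0\le\delta_i\le L^2$.

After all visits, enter the ladder at $\mathrm{Debt}(1,i)$ with probability $\delta_i/w_1$. These probabilities sum to at most 1. The number of states outside the ladder depends only on $N$ and $L$, so (3) gives the stated size after truncation.

We first analyze the untruncated schedule. Given the past, $a_g$ has mean $L\mu_i$, so $\mathbb EA=L^2\mu$. By Proposition 1, the ladder cancels $\Pi\delta$ in expectation. Therefore $\mathbb E\,\Pi\chi=0$.

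If every $z_g$ in a visit is at least $m/2$, then every $a_g\ge r$. The stages then use $r+a_1+\dots+a_{L-1}\le A_i$ selections, and $\delta_i=0$. Hoeffding's inequality gives $\mathbb P(\delta\ne0)\le NLe^{-rm^2/2}$. Together with (2), this yields

$$\mathbb E\|\chi-A\|_1^2\le NLe^{-rm^2/2}\,(2N^2L^4+12N^2W^7)\to0\quad(L\to\infty). \tag{5}$$

Let $s_g$ be the size of stage $g$. The variables $a_g-L\mu_i$ are martingale differences, so

$$\mathrm{Var}A_i=L\mu_i(1-\mu_i)\sum_{g=1}^L\mathbb E[L/s_g]+O(L).$$

The ratios $L/s_g\le L/r$ are bounded. For $g\ge2$, Hoeffding's inequality shows that $s_g/L\to\mu_i$ in probability, uniformly in $g$ and $\mu$. Hence $\mathrm{Var}A_i=L^2(1-\mu_i+o(1))$.

The $A_i$ are independent, so (5) gives

$$\Sigma:=\mathrm{Cov}(\Pi\chi)/\mathbb E\sigma\to\Sigma^*\quad(L\to\infty),$$

uniformly in $\mu$.

Now fix $L$ large. Proposition 2 gives the Gaussian limit and uniform integrability, also after truncation. Thus $R_S(T)/\sqrt T\to\sqrt{2/\pi}\sum_i\sqrt{\Sigma_{ii}}$. Finally,

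$$\sum_i\sqrt{\Sigma^*_{ii}}\le\sqrt{N\,\mathrm{tr}\,\Sigma^*}\le N\sqrt{2/\mu_{sum}}. \qquad\square$$

For comparison, the share regret bound in [1] has order $N\sqrt{T\log T/(\mu_{min}\mu_{sum})}$, where $\mu_{min}=\min_i\mu_i$.

## V. Lower Bounds

### A. Controllers with $k$ Listening States

For $x\in[1/2,1]$, let *instance $x$* give consumer 1 Bernoulli responses with mean $1/(1+x)$. All other consumers always respond with 1. Put

$$\gamma_k=\frac1{2-2^{-k}}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. If a controller has $M$ states, of which at most $k\ge0$ are listening states that select consumer 1, then*

$$\sup_{x\in[1/2,1]}\bar R_S(T)\ \ge\ \frac{T^{\gamma_k}}{C^{k+1}NM^4}-\sqrt T .$$

We first describe how visit counts depend on $x$. Let $\mathcal L$ be the set of listening states that select consumer 1. Let $H\ge1$ be a geometric time, independent of the controller. Given a set $F$ of states, stop the controller after round $H$ or just before it first occupies a state outside $F$, whichever is earlier. Let $G_s(x)$ be the expected number of visits to $s\in F$ by the stopped controller.

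Call a polynomial *admissible* if it has nonnegative coefficients and degree at most $k$.

**Lemma 1.** *There is a nonzero admissible polynomial $D$ such that $DG_s$ is admissible for every $s\in F$. For $s\in F\cap\mathcal L$, both $DG_s/(1+x)$ and $xDG_s/(1+x)$ are admissible. The probability of visiting $s$ is a ratio of admissible polynomials. Any such ratio varies by a factor of at most $2^k$ on $[1/2,1]$.*

*Proof.* Send the stopped chain to an absorbing state $\partial$. We use the forest formulas [16, (1.7), (1.9)]. The weight of a spanning forest directed toward its roots is the product of the transition probabilities on its edges. Let $Z(B)$ be the total weight of forests with root set $B$. Let $Z_{s's}$ be the total weight of forests with roots $\{\partial,s\}$ in which $s'$ belongs to the tree of $s$. Starting from $s'$, the expected number of visits to $s$ is $Z_{s's}/Z(\{\partial\})$. The probability of a visit is $Z_{s's}/Z(\{\partial,s\})$.

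A forest has one edge out of each non-root state. An edge out of $\mathcal L$ has weight $(\alpha+\beta x)/(1+x)$ with $\alpha,\beta\ge0$. All other edge weights are independent of $x$. So $(1+x)^k$ times any forest weight is admissible. If a state of $\mathcal L$ is a root, this product is $1+x$ times a polynomial of degree at most $k-1$ with nonnegative coefficients.

Take $D=(1+x)^kZ(\{\partial\})$ and average over the initial state. The last claim holds because an admissible polynomial is nondecreasing on $[1/2,1]$ and grows there by a factor of at most $2^k$. □

*Proof of Theorem 3.* Let $X_t$ be the state in round $t$, and define

$$S_t=(1+x)n_1(t)-\frac{t-n_1(t)}{N-1}=\Big(1+x+\frac1{N-1}\Big)\big(n_1(t)-tq_1\big).$$

The increment $S_t-S_{t-1}$ is a function of $X_t$ and has absolute value at most 2. Put $R=\frac32\big(\sup_x\bar R_S(T)+\sqrt T\big)$. Since $R_S(t)\ge2\,\mathbb E|n_1(t)-tq_1|$, we have $\mathbb E|S_t|\le R$ for all $x$ and all $t\le T$.

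We will twice use the following *covering bound*. If a real sequence has steps of size at most 2 and lies in a union of $M'$ intervals of length at most $2\lambda$, then its diameter is at most $M'(2\lambda+2)$. Indeed, the intervals cover its convex hull once each is extended by 1 on both sides.

*Step 1: A maximal inequality.* Set

$$a=\frac{4^{-k}}{2M},\qquad \kappa=\log\frac8a,\qquad \lambda=\frac{8R}a .$$

If $T<\kappa$, the theorem is trivial for large $C$. Otherwise let $H$ have mean $h=T/\kappa$. Then $\mathbb P(H>T)\le a/8$, and Markov's inequality gives $\mathbb P(|S_H|>\lambda)\le a/4$.

Write $\mathbb P_s$ for the law of the controller started at $s$, and define

$$I_s=\{z:\ \mathbb P_s(|z+S_H|\le\lambda)>1/2\}.$$

Any two points of $I_s$ are within $2\lambda$ of each other. Consider the first $t\le H$, if any, with $S_{t-1}\notin I_{X_t}$. Because $H$ is memoryless, the conditional probability that $|S_H|>\lambda$ is then at least $1/2$. So such a time exists with probability at most $a/2$.

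If there is no such time, the covering bound applies to $S_0,\dots,S_{H-1}$. Adding the last step, we obtain, for every $x$,

$$\mathbb P\Big(\max_{t\le H}|S_t|>6M\lambda\Big)\le a/2. \tag{6}$$

*Step 2: Removing rare states.* Let $F$ consist of the states that, on instance $x=1$, are visited by time $H$ with probability at least $2^{-k}/(2M)$. Apply Lemma 1 to the full state set. On every instance, each state of $F$ is visited with probability at least $a$, and the complement of $F$ is visited with probability at most $1/2$.

From now on, stop the controller using this $F$, and let $\zeta$ be the number of rounds it plays. Memorylessness gives $\mathbb E(H-\zeta)\le h/2$, so

$$\mathbb E\zeta\ge h/2. \tag{7}$$

For $s\in F$, apply the strong Markov property at the first visit to $s$. By (6),

$$\mathbb P_s\Big(\max_{t\le H}|S_t|>12M\lambda\Big)\le1/2 .$$

Let $B=14M\lambda=224\cdot4^kM^2R$. Restart this estimate each time the sum has moved by more than $12M\lambda$. This gives $\mathbb P(|S_\zeta|>jB)\le2^{-j}$ for all integers $j\ge0$. Therefore, for every $x$,

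$$\mathbb ES_\zeta^2\le B^2\sum_{j\ge0}(2j+1)2^{-j}=6B^2. \tag{8}$$

*Step 3: Long stretches without listening are costly.* Cut the rounds $1,\dots,\zeta$ into segments, ending a segment after each visit to $\mathcal L$. The first segment has type $0$. The segment that follows a visit to $s\in\mathcal L$ with response $y$ has type $(s,y)$. The last segment may be empty. The expected numbers of segments of these types are

$$G_0=1,\qquad G_{(s,1)}=\frac{G_s}{1+x},\qquad G_{(s,0)}=\frac{xG_s}{1+x}.$$

Given its type $\theta$, the law of a segment depends neither on the past nor on $x$. Let $u_\theta$ be its expected number of selections of consumer 1. Let $(N-1)v_\theta$ be its expected number of other selections.

Put $\phi(s)=\mathbb E_sS_\zeta$, $\phi(\partial)=0$ and $X_{\zeta+1}=\partial$. Then $Y_t=S_t+\phi(X_{t+1})$, $0\le t\le\zeta$, is a martingale ending at $S_\zeta$. For a segment occupying rounds $t_0+1,\dots,t_1$, let

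$$\Delta=\max_{t_0\le t\le t_1}|Y_t-Y_{t_0}|.$$

For $t_0\le t\le t_1$, the sum $S_t$ is within $\Delta$ of one of at most $M+1$ points $Y_{t_0}-\phi(s)$. The covering bound gives

$$|S_{t_1}-S_{t_0}|\le4M(\Delta+1).$$

By Doob's $L^2$ inequality, orthogonality of martingale increments, and (8), the expected sum of $\Delta^2$ over all segments is at most $24B^2$. The expected number of segments is at most $1+h\le B^2$. Jensen's inequality within each type now gives

$$\sum_\theta G_\theta(x)\big((1+x)u_\theta-v_\theta\big)^2\le800M^2B^2. \tag{9}$$

Use (9) at $x=1$ and at $x=1/2$. Lemma 1 gives $G_\theta(1)\le2^kG_\theta(1/2)$. Since $v=3(2u-v)-4(\tfrac32u-v)$, Minkowski's inequality yields

$$\Big(\sum_\theta G_\theta(1)v_\theta^2\Big)^{1/2}\le200\cdot2^{k/2}MB. \tag{10}$$

*Step 4: Comparing coefficients.* Normalize the polynomial of Lemma 1 so that $D(1)=1$. Define the admissible polynomials

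$$U=D\sum_\theta G_\theta u_\theta,\qquad V=D\sum_\theta G_\theta v_\theta,\qquad Q=D\sum_\theta G_\theta .$$

A subscript $j$ denotes the coefficient of $x^j$.

The polynomial $U$ is also the sum of $DG_s$ over all $s\in F$ that select consumer 1. On the other hand, $Q=D+\sum_{s\in F\cap\mathcal L}DG_s$. Hence $Q_j\le U_j+1$. Each coefficient of $DG_\theta$ is at most $G_\theta(1)$. So Cauchy–Schwarz and (10) give

$$V_j\le200\cdot2^{k/2}MB\sqrt{U_j+1}. \tag{11}$$

By (8), the polynomial $(1+x)U-V=D\,\mathbb ES_\zeta$ has absolute value at most $3B$ on $[1/2,1]$. Its degree is at most $n=k+1$. Lagrange interpolation at $n+1$ equally spaced points of $[1/2,1]$ bounds it on the complex unit circle by

$$3B\,(8n)^n/n!\le3\cdot22^{k+1}B.$$

By Cauchy's estimate, its coefficients obey the same bound. Thus

$$U_{j-1}\le V_j+3\cdot22^{k+1}B\qquad(1\le j\le k+1). \tag{12}$$

Combining (11) and (12), we get

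$$U_{j-1}+1\le A\sqrt{U_j+1},\qquad A=C_0^{k+1}M^3R,$$

where $C_0$ is an absolute constant, chosen so that also $A\ge3B$. Start from $U_{k+1}=0$ and apply this inequality $k+1$ times. Every coefficient of $U$ is then at most

$$A^{1+1/2+\dots+2^{-k}}=A^{1/\gamma_k}.$$

Finally, $V(1)\le2U(1)+3B$, so (7) gives

$$\frac T{2\kappa}\le\mathbb E\zeta\,\big|_{x=1}=U(1)+(N-1)V(1)\le3N(k+1)A^{1/\gamma_k}.$$

Since $\gamma_k\le1$, it follows that $A\ge T^{\gamma_k}/(6\kappa N(k+1))$. Substituting the values of $A$, $R$ and $\kappa=\log(16\cdot4^kM)$ proves the theorem. □

### B. Sharpness of the Exponent

The following example covers the two-consumer instances used in Theorem 3. It shows that the exponent there cannot be raised for any $k\ge1$.

**Proposition 3.** *Let $N=2$, $\mu_2=1$ and $k\ge1$. There is a controller with $2k+1$ states, $k$ of them listening, such that $\bar R_S(T)=O_k(T^{\gamma_k})$ uniformly over $\mu_1=p\in[1/2,1]$.*

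*Proof.* Let $y=\max\{2,T^{1/(2^{k+1}-1)}\}$ and $y_j=y^{2^j}$. Put $z_0=0$, and $z_j=y_j$ for $j\ge1$. The states are Burst, together with $\mathrm{Rest}(j)$ and $\mathrm{Listen}(j)$ for $0\le j<k$. The controller starts at $\mathrm{Rest}(0)$.

- $\mathrm{Rest}(j)$ selects consumer 2. It moves to $\mathrm{Listen}(j)$ with probability $2/y_j$, and otherwise stays.
- Burst selects consumer 1. It moves to $\mathrm{Rest}(0)$ with probability $1/y_0$, and otherwise stays.
- $\mathrm{Listen}(j)$ selects consumer 1. With probability $d/2$, it moves to Burst if $j=0$ and to $\mathrm{Rest}(0)$ if $j\ge1$. If $j<k-1$, it moves to $\mathrm{Rest}(j+1)$ with probability $1/(z_{j+1}-z_j)$. Otherwise it moves to $\mathrm{Rest}(j)$.

Define

$$\Phi(\mathrm{Rest}(j))=-z_j,\qquad \Phi(\mathrm{Listen}(j))=\tfrac12py_j-z_j,\qquad \Phi(\mathrm{Burst})=y_0 .$$

Substitution shows that $n_1-pn_2+\Phi$ has zero drift at every state except $\mathrm{Listen}(k-1)$, where its drift is 1.

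Let $\nu_j$ be the expected number of visits to $\mathrm{Listen}(j)$ by round $T+1$. Then $\nu_0\le2T/y_0$. For $j\ge1$, level $j$ is entered at most $2\nu_{j-1}/y_j$ times in expectation. Each entry produces at most $2/p\le4$ expected visits to $\mathrm{Listen}(j)$. Hence

$$\nu_j\le2\cdot8^j\,T\,y^{1-2^{j+1}}.$$

Because $y_{j+1}=y_j^2$, the expected sum of squared jumps of $\Phi$ is $O(\sum_j\nu_jy_j^2)=O_k(Ty)$. This bounds the variance of the martingale part. The expected total drift is at most $\nu_{k-1}$, and $|\Phi|\le y_{k-1}$. So, for $t\le T$,

$$\mathbb E|n_1(t)-pn_2(t)|=O_k\big(\sqrt{Ty}+Ty^{1-2^k}+y^{2^{k-1}}\big)=O_k(T^{\gamma_k}).$$

The left side equals $(1+p)R_S(t)/2$. □

### C. The Tradeoff between Memory and Regret

Let $M^*(T,\Lambda)$ be the least number of states of a controller that has $\bar R_S(T)\le\Lambda\sqrt T$ on every instance with means in $[m,1]$.

**Theorem 4.** *Let $N\ge2$, $0<m\le1/2$ and $(N/m)^{15}\le\Lambda\le T^{1/4}$. Then, with absolute implied constants,*

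$$M^*(T,\Lambda)=\Theta\Big(N\log\frac{\log T}{\log\Lambda}\Big).$$

*Proof.* Note that $\log T/\log\Lambda\ge4$. For the upper bound, take $W=\Lambda^{1/5}$ in Theorem 1. The assumptions give $W\ge20/m$ and $15N^{3/2}W^{5/2}\le\Lambda$. The number of states follows from (3).

For the lower bound, take a controller with $M$ states that meets the guarantee. Every consumer must be attached to some state. Otherwise, equal means would give $R_S(T)\ge2T/N>\Lambda\sqrt T$. Thus $k=\lfloor M/N\rfloor\ge1$ and $M\le2Nk$.

Some consumer is attached to at most $k$ states, and we relabel her as consumer 1. Since $\gamma_k\ge\frac12+2^{-k-2}$, Theorem 3 gives

$$T^{2^{-k-2}}\le(\Lambda+1)\,C^{k+1}N(2Nk)^4\le\Lambda^{C'k}$$

for an absolute constant $C'$. Therefore $4C'k2^k\ge\log T/\log\Lambda$. Together with $k\ge1$ and $M\ge Nk$, this proves the bound. □

**Remark 1.** Fix $N$ and $m$, and let $\Lambda$ be a sufficiently large constant or any fixed positive power of $\log T$. For large $T$, Theorem 4 gives

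$$\log_2M^*=\log_2N+\log_2\log\log T+O(1).$$

So running share regret of order $\sqrt{T\log T}$, the rate in [1], needs the same number of bits as regret of order $\sqrt T$, up to an additive constant.

## VI. Conclusion

For time-invariant randomized controllers with a known horizon and means in a fixed interval $[m,1]$, $m\le1/2$, running share regret $O(\sqrt T)$ takes $\Theta(N\log\log T)$ states as $T$ grows. The aggregator does not need to store accurate estimates of the consumers' means. In our construction, the memory that grows with $T$ serves only to correct for the selections spent on observation.

Three questions remain open. Our lower bound uses the regret at all times up to $T$, and we have not proved it for a guarantee imposed only at time $T$. We have not determined the exact regret exponent for a fixed number of states when all means are unknown. We have also not treated the selection of several consumers per round.
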